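# THE THREE LAYER NETWORK OF LEARNING AUTOMATA IS A UNIVERSAL LEARNER OVER A FIXED LIST OF HYPERPLANES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The three layer (hyperplane, AND, OR) classifier of Thathachar and Phansalkar, trained from a one bit reward by the linear reward-inaction algorithm, is considered. Patterns are bounded, with one feature bounded away from zero. Fix a list of half-spaces, and any algorithm that adaptively estimates the error rates of unions of polyhedra built from the list and outputs such a union. It is shown that random initial probabilities and five learning parameters can be chosen, without seeing the data, so that the network comes within $\varepsilon$ of the expected error of that algorithm on every distribution. The size and the training time are polynomial, of very high degree, in the length of the list, the cost of the algorithm and $1/\varepsilon$. Thus no reinforcement scheme over the same list is more than polynomially stronger. An exponential lower bound shows that the restriction to a list cannot simply be dropped.

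## 1. Introduction

A layer of hyperplanes, a layer of AND units and one OR unit can represent any finite union of polyhedra. Thathachar and Phansalkar [14] proposed training this classifier with learning automata (LA). Their analysis is local, and their simulation starts with a bias towards the optimal actions, which presupposes the answer. The question taken up here is what the network can learn, in polynomial time, from a starting point chosen without seeing the data.

The network is that of [14]. The pattern vector is $x=(x_1,\dots,x_m)$, where

$$x_1\in[1,2],\qquad x_2,\dots,x_{m-1}\in[-1,1],\qquad x_m=1. \tag{1.1}$$

Any bounded data can be put in this form by scaling, together with shifting one feature or appending a constant. A first layer unit outputs 1 if $w\cdot x\ge0$ and 0 otherwise. Each of its $m$ weights is drawn from a finite set by a separate LA. A second layer unit has a two-action LA for every first layer unit, and computes the AND of the outputs that these LA select. The network outputs the OR of the second layer.

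At instant $k$, a pattern $x$ and its class $y\in\{0,1\}$ are drawn from an unknown distribution $D$, and the LA choose their actions independently. The reward $r(k)$ is 1 if the output equals $y$, and 0 otherwise. An LA sees only its own action and $r(k)$.

A classifier is identified with the region $R$ on which it outputs 1. Its *gain* is

$$\nu(R)=E[(2y-1)R(x)]. \tag{1.2}$$

For a random region, the gain is also averaged over the region. If $X$ is the whole pattern space,

$$\Pr\{R(x)=y\}=\Pr\{y=0\}+\nu(R)=\tfrac12(1-\nu(X))+\nu(R). \tag{1.3}$$

Estimating gains is therefore equivalent to estimating error rates.

Let $H$ be a finite list of closed half-spaces with rational coefficients. An *$H$-region* is a union of intersections of members of $H$, written out explicitly. For Boolean literals, these are the DNF formulas. For axis-parallel half-spaces, they are the unions of boxes.

A *query algorithm over $H$* is a randomized algorithm $A$ which adaptively asks for the gains of $H$-regions, receives answers accurate to a tolerance $\tau$, and outputs an $H$-region. Its *cost* $s$ is a bound on $1/\tau$, on its running time for arbitrary answers, and on the lengths of the descriptions of $A$ and $H$. Let $e_A(D)$ be the supremum of its expected error over all ways of answering within the tolerance. The answers may depend on $D$ and on the queries, but not otherwise on the random bits of $A$. These are statistical queries [8] of the correlational kind [4].

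The main result is that the three layer network can match every such algorithm. The algorithm is encoded only in the initial probabilities and the learning parameters.

Earlier analyses of LA teams and of their ODE describe the equilibria that can be reached [11,13,14]. A global result for related dynamics, under a Boolean fitness function, is given in [9]. The closest precedents are two kinds of simulation theorem. Feldman [6] showed that Valiant's model of evolution can simulate correlational query algorithms, with an arbitrary polynomial time mutation algorithm doing the computing. Abbe and Sandon [2] and Abbe et al. [1] showed that stochastic gradient descent can simulate general learning algorithms, using networks that contain the circuit of the algorithm. Computation has also been encoded in the training data of online gradient descent [5].

None of these means is available here. The update rule and the data are given, the depth is three, and the upper layers have no negation. Moreover, the expected accuracy can never decrease. The computation is carried out by the learning dynamics, and each step is driven by a small increase in accuracy on the unknown distribution.

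Section 2 states and proves the main theorem. Section 3 gives an application and a lower bound, and Section 4 concludes.

## 2. ALGORITHM AND ANALYSIS

The LA of both layers are indexed by $i$. If the $i$th LA has probability vector $p_i(k)$ and chooses action $a_i(k)$, the linear reward-inaction ($L_{RI}$) update is

$$p_i(k+1)=p_i(k)+b_i\,r(k)\,\big(\delta_{a_i(k)}-p_i(k)\big),\qquad 0<b_i<1, \tag{2.1}$$

where $\delta_a$ is the unit vector of action $a$. As permitted in [14], the learning parameters may differ. Write $b_i=b\beta_i$ and call $\beta_i$ the *speed*. Let $f(p)$ be the expected reward in state $p$. It is affine in each $p_i$.

In the network constructed below, each LA has at most two actions of positive probability. When there are two, $p_i$ also denotes the probability of one of them, and $\partial_i$ the derivative with respect to it. The ODE of [14] is then

$$\dot p_i=\beta_i\,p_i(1-p_i)\,\partial_i f. \tag{2.2}$$

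Along its solutions $f$ is nondecreasing. The following facts are standard in substance; for (b) see [10].

**Lemma 2.1:**

(a) The drift of a two-action LA is $b_ip_i(1-p_i)\partial_if$.

(b) $f(p(k))$ is a submartingale.

(c) If $f(p(0))>0$, then $p(k)$ converges w.p.1 to a single action vector.

*Proof:* Part (a) follows by conditioning on the action of the LA.

For (b), work in $L^2$ of the product measure $p$. Let $E_i$ be averaging over the $i$th action, and let $U=\prod_i(b_iI+(1-b_i)E_i)$. The $E_i$ are commuting orthogonal projections, so $U$ is positive semidefinite and fixes constants. If the action vector $a$ is rewarded, the new value of $f$ is $Uf(a)$. The expected increment is therefore

$$E\big[f(a)(Uf(a)-f(p))\big]=\langle f-f(p),\,U(f-f(p))\rangle\ge0 .$$

For (c), the set of action vectors of positive probability never changes. Let it have $n$ elements, and let $f_0$ be the least positive value of $f$ on it. From any state, some $a$ is the next rewarded vector with probability at least $1/n$. After $j\ge1$ successive rewards have all gone to $a$, it is chosen with probability at least $P_j=\prod_i(1-(1-b_i)^j)$. The next reward then goes to $a$ with probability at least $f_0P_j/(f_0P_j+1-P_j)$. The product of these bounds over $j$ is positive. So the probability of convergence is bounded below uniformly over the reachable states, and Lévy's zero-one law shows that it is 1. ∎

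**Theorem 2.1:** Let $A$ be a query algorithm over $H$ of cost $s$, and let $0<\varepsilon\le1/2$. Put $Z=(s/\varepsilon)^c$, where $c$ is a sufficiently large absolute constant. A randomized polynomial time procedure, with no access to the data, produces

- a fully connected three layer network with at most $Z$ automata and actions,
- initial probabilities, and
- speeds taking five values,

such that the following hold for every distribution $D$ on labelled patterns (1.1) and every $0<b\le1/Z$.

(a) At every instant $k\ge Z/b$, the expected error is at most $e_A(D)+\varepsilon$.

(b) The algorithm (2.1) converges w.p.1 to a single classifier, whose expected error is at most $e_A(D)+\varepsilon$.

(c) The same bound holds for the solution of (2.2) at all times $t\ge Z$.

The expectations include the random choices of the procedure. Apart from its size, the network and its action sets depend only on $H$.

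The rest of this section is directed towards proving the theorem. Put

$$V=\Pr\{y=1\}-e_A(D), \tag{2.3}$$

the expected gain that $A$ guarantees. It is enough to reach expected gain $V-O(\varepsilon)$ and then rescale $\varepsilon$. All implied constants are absolute.

### Reduction to comparisons

Multiplying all gains by a positive constant only changes the time scale of (2.2). So $A$ is first replaced by a procedure that needs only ratios of gains. A *comparison program* consists of:

- a random *reference region* $F$, the union of $H$-regions $F_1,\dots,F_n$, each included independently with a given probability;
- numbers $\theta_1,\dots,\theta_Q$;
- Boolean circuits computing $H$-regions $R_1,\dots,R_Q$ and $R^*$.

Put $\gamma=\nu(F)$. The $i$th *answer* states whether $\nu(R_i)/\gamma>\theta_i$; if $\gamma=0$ it is arbitrary. The region $R_i$ is computed from the sign of $\gamma$ and the earlier answers. The output $R^*$ is computed from this sign and all the answers. The program is *$\mu$-separated* for $D$ if

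$$|\gamma|\ge\mu,\qquad |\nu(R_i)-\theta_i\gamma|\ge\mu\quad\text{for all } i. \tag{2.4}$$

**Lemma 2.2:** For some $\mu\ge(\varepsilon/s)^{O(1)}$, a random comparison program with the following property can be generated in time polynomial in $s/\varepsilon$. For every $D$ with $V\ge\varepsilon$, it is $\mu$-separated with probability $1-O(\varepsilon)$, and $E\,\nu(R^*)\ge V-O(\varepsilon)$.

*Proof:* Uniform variables below are drawn from grids of polynomial size, fine enough to change the probability bounds by at most a factor 2.

Let $\tau_0=\min(\tau,\varepsilon/2)$. Run $A$ with all answers equal to 0, and list its queries and its output. For the analysis, compare this run with one using the same random bits, in which 0 is answered whenever that is within the tolerance, and a valid answer is given otherwise. The second run outputs a region of gain at least $\varepsilon/2$ with probability at least $\varepsilon/2$. If the two runs differ, some listed query has $|\nu|>\tau$. Hence, with probability at least $\varepsilon/2$, the list contains a region with $|\nu|\ge\tau_0$.

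Let $F_1,\dots,F_n$ be the regions listed in $\lceil(2/\varepsilon)\log(1/\varepsilon)\rceil$ independent runs. With probability at least $1-\varepsilon$, some $F_i$ has $|\nu(F_i)|\ge\tau_0$. Draw the inclusion probabilities independently and uniformly from $(0,\tau_0/2n]$. Then $\gamma$ is affine in the $i$th of them, with slope at least $\tau_0/2$ in absolute value. Therefore

$$|\gamma|\ge\gamma_0:=\varepsilon\tau_0^2/n$$

with probability $1-O(\varepsilon)$. Condition on such an $F$.

To *estimate* a region $R$, compare $\nu(R)/\gamma$ with every point of a grid of spacing $\delta=\min(\tau,\varepsilon)/2$ covering $[-1/\gamma_0,1/\gamma_0]$. This gives a number $v$ with $|v-\nu(R)/\gamma|\le\delta$. Each estimate uses its own independent uniform shift of the grid. It therefore violates (2.4) with probability $O(\mu/(\gamma_0\delta))$.

For every multiple $\gamma'$ of $\tau\gamma_0/2$ in $[-1,1]$, run $A$ with fresh random bits, answering each query by $\gamma'v$. For the $\gamma'$ nearest to $\gamma$,

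$$|\gamma'v-\nu(R)|\le\delta+|\gamma'-\gamma|/\gamma_0\le\tau .$$

The output of that run has expected gain at least $V$. Finally, estimate all the outputs, and let $R^*$ be the one with the largest $v\operatorname{sign}\gamma$. This loses at most $2\delta\le\varepsilon$.

The number of estimates is polynomial and can be fixed by padding. A union bound gives separation for a polynomially small $\mu\le\gamma_0$. All random bits are fixed in the circuits. ∎

*Comment:* Running an algorithm on zero answers to find a weak predictor is a known device, used for example in [6]. Randomly shifted grids, and the two-rail and majority encodings used below, are also standard.

### The network

Fix a comparison program. Let $K$ be an integer exceeding a large absolute constant, $1/\mu$, $1/\varepsilon$, all $|\theta_i|$, and the numbers of stages, gadgets, coins and switches defined below. These numbers do not depend on $K$, so $K$ can be taken polynomial in $s/\varepsilon$. Put

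$$T=K^3,\quad \kappa=K^{-100},\quad \rho=K^{-250},\quad \xi=\rho^3,\quad \Lambda=\log(100/\rho). \tag{2.5}$$

An LA started on a single action never changes. All second layer LA are started in this way, so any OR of ANDs of first layer outputs can be installed. A first layer LA is either fixed in the same way or has two live actions. In the latter case it is called a *coin* if its speed is $\xi^2$, and a *switch* otherwise.

Three kinds of first layer unit are used.

1. A *fixed unit* computes a member of $H$.
2. A *bit* has all weights 0 except the last, which is 0 or $-1$. Its output reports the action of one coin or switch.
3. A *programmable unit* belongs to a half-space $S=\{w\cdot x\ge0\}$. Take $B>\max|w\cdot x|$. A coin $d$ makes the first weight $w_1$ (if $d=1$) or $w_1-B$ (if $d=0$), with $\Pr\{d=0\}=K^{-3}$. A switch $a$ makes the last weight $w_m$ (if $a=0$) or $w_m+3B$ (if $a=1$). By (1.1), the output is

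$$a\vee(d\wedge S(x)). \tag{2.6}$$

All the weight values needed are determined by $H$, so common action sets can be used for all units.

A *programmable region* is an OR of $s$ ANDs. Each AND has its own programmable unit for every member of $H$, and one for the empty half-space. For any $H$-region with at most $s$ intersections, the switches $a$ can be assigned so that the programmable region equals it whenever all $d=1$. Each of $R_1,\dots,R_Q,R^*$ is given its own programmable region, marked with a tilde.

The sign of $\gamma$ is unknown. The network therefore contains two *machines*, $\sigma=+1$ and $\sigma=-1$, with separate switches. Machine $\sigma$ executes the program on the assumption that $\operatorname{sign}\gamma=\sigma$.

A switch, or the output of a programmable unit, is called *set* if it equals 1 in machine $+1$, or 0 in machine $-1$. The two *output switches* of each machine are exceptions: they are set when they equal 1. From now on, $p_i$ is the probability that switch $i$ is set. In a formula, the name of a switch stands for the event that it is set.

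A *gadget* consists of a monotone formula $G$ in such events, a region $R$ and a weight $w$. It adds to the final OR the clause

$$\text{coin}\wedge G\wedge R(x)\quad(\sigma=+1),\qquad \text{coin}\wedge\neg G\wedge R(x)\quad(\sigma=-1). \tag{2.7}$$

The coin is private to the gadget and equals 1 with probability $\kappa w$. Gadgets of weight 0 are omitted. By De Morgan's laws, both clauses are monotone in the first layer outputs. The region $F$ is built from fixed units and further coins.

A machine works in stages $j=1,\dots,J$. It has *clock* switches $c_1,\dots,c_J$, and $C_j=c_1\wedge\dots\wedge c_j$. A *cell* consists of three switches and is true when at least two are set. Every wire of the program has two cells, one for its value and one for the negation. Hence only AND, OR and constants are needed. The stages follow the order of the computation.

- A *logic* stage writes a new cell from a formula $\varphi$, which is a constant, or the AND or OR of two earlier cells.
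- A *write* stage sets the switch $a$ of one programmable unit if an earlier cell says so.
- Once $\tilde R_i$ is written, the $i$th comparison takes three consecutive stages, *sample*, *race* and *read*. They use two new switches $u,u'$ and write a "yes" cell and a "no" cell.

Tables 1 and 2 give the details. In Table 2, $d'$ is a new coin with $\Pr\{d'=1\}=K^{-3}$, and $\theta^\pm=\max(\pm\theta,0)$. Fixed LA are given speed 1.

| Switch | Speed | Initial probability of being set |
|---|---|---|
| clock $c_j$ | $1$ | $\rho$ |
| programming switch $a$ | $K^{20}$ | $\rho$ |
| $u,\ u'$ | $K^{20}$ | $1/2$ |
| switch of a cell | $K^{50}$ | $\rho$ |
| output switches $o_1,o_2$ | $K^{100}$ | $\rho$ |

Table 1

| Stage $j$ | Formula $G$ | Region | Weight |
|---|---|---|---|
| every stage | $C_j$ | $F$ | $1$ |
| logic | $C_j\wedge\varphi\wedge z$, for each switch $z$ of the new cell | $F$ | $K^{-28}$ |
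| write | $C_j\wedge(\text{cell})\wedge(\text{output of the unit is set})$ | $F\wedge(S\vee d')$ | $K^{-3}$ |
| sample | $C_j\wedge u$ | $\tilde R_i$ | $K^{-28}$ |
| sample | $C_j\wedge u$ | $F$ | $K^{-28}\theta_i^-$ |
| sample | $C_j\wedge u'$ | $F$ | $K^{-28}\theta_i^+$ |
| race | $C_j\wedge(u\vee u')$ | $F$ | $K^{-3}$ |
| read | $C_j\wedge(z\vee u')$, for each $z$ of the "yes" cell | $F$ | $K^{-28}$ |
| read | $C_j\wedge(z\vee u)$, for each $z$ of the "no" cell | $F$ | $K^{-28}$ |

Table 2

The last stage $J$ comes after $\tilde R^*$ is written. For $l=1,2$ it has a *starting gadget* of weight $K^{-28}$, whose clause is

$$\text{coin}\wedge C_J\wedge o_l\wedge\tilde R^*\quad(\sigma=+1),\qquad \text{coin}\wedge(\neg C_J\vee o_l)\wedge\tilde R^*\quad(\sigma=-1). \tag{2.8}$$

Each machine also has a *main clause* $o_1\wedge o_2\wedge\tilde R^*$, with no gadget coin.

Every clause is an AND of boundedly many monotone DNF formulas of polynomial size in the first layer outputs. Expanding the clauses gives a three layer network of polynomial size.

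### Approximation by the ODE

Weak convergence gives no rate, and Gronwall's inequality would require an exponentially small $b$. Instead, every approximate solution of the ODE will be shown to execute the program.

Let $g(p)$ be the expected gain of the network, with the coins held at their initial probabilities. Use the time $t=\kappa bk$ and interpolate $p$ linearly. Put

$$\lambda_i=\beta_i\,\partial_ig/\kappa,\qquad \ell_i=\log\frac{p_i}{1-p_i}.$$

Note that $|\lambda_i|\le K^{200}$. A path is called *regular* if, for every switch and all $0\le t'\le t\le T$,

$$\Big|p_i(t)-p_i(t')-\int_{t'}^tp_i(1-p_i)\lambda_i\Big|\le\xi. \tag{2.9}$$

**Lemma 2.3:** If $b\le\xi^3$, the path of (2.1) is regular with probability at least $1-1/K$. The solution of (2.2), with time multiplied by $\kappa$, is regular. On a regular path the following hold.

(a) If $|\ell_i|\le\Lambda$ on $[t',t]$, then $\ell_i(t)-\ell_i(t')=\int\lambda_i+O(K^{-40})$.

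(b) If $p_i\ge1/4$ on $[t',t]$, then $\log p_i(t)-\log p_i(t')=\int(1-p_i)\lambda_i+O(K^{-40})$.

(c) Suppose $\ell_i(t')\ge1-\Lambda$ and $\lambda_i\ge\lambda'-\lambda''$ on $[t',t]$, where $\lambda',\lambda''\ge0$ and $\int\lambda''\le1/2$. Then

$$\ell_i(t)\ge\min\Big\{\ell_i(t')+\int\lambda',\ \Lambda\Big\}-\int\lambda''-O(K^{-40}). \tag{2.10}$$

The same holds with $\ell_i$ and $\lambda_i$ both negated.

*Proof:* There are $O(T/\kappa b)$ steps, each of size at most $bK^{100}$. The martingale part of a coordinate thus has variance $O(bK^{303})$. By Doob's inequality and a union bound, all these martingales stay below $\xi/4$, except with probability $O(bK^{304}/\xi^2)\le1/K$.

The drift is $O(K^{201})$-Lipschitz in the maximum norm of the coin and switch probabilities. A coin moves by $O(\xi^2T/\kappa)$ in all. So interpolating the path and freezing the coins change the integrated drift by $O(K^{204}(bK^{100}+\xi^2K^{103}))$, which is less than $\xi/2$. With Lemma 2.1(a), this gives (2.9). For the ODE, only the error from the coins is present.

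Let $\bar p(t)=p_i(t')+\int_{t'}^tp_i(1-p_i)\lambda_i$, so that $|\bar p-p_i|\le\xi$. The functions in (a) and (b) have first and second derivatives $O(\rho^{-2})$ within distance $\xi$ of the stated ranges. Apply the chain rule to $\bar p$ and then replace $\bar p$ by $p_i$. The error is $O(\rho^{-2}\xi TK^{200})=O(K^{-47})$.

For (c), assume $\ell_i(t)<\Lambda$. Apply (a) from the last time at which $\ell_i=\Lambda$, or from $t'$ if there is none. The level $-\Lambda$ is not reached on this interval, since (a) would fail at the first time it was. ∎

For Lemmas 2.4 to 2.6, assume that the program is $\mu$-separated, that $\nu(R^*)\ge\varepsilon$, and that the path is regular. The machine with $\sigma=\operatorname{sign}\gamma$ is called *active* and the other *idle*. The notation $o(1)$ refers to $K\to\infty$ and is uniform in everything else.

Let $\Phi(p)$ be the sum, over all gadgets, of the weight times the expected gain of the clause with its gadget coin removed. Let $W$ be the sum over the two machines of $\Pr\{o_1\wedge o_2\}$.

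The OR of all clauses equals the sum of the gadget clauses, unless two gadget coins equal 1 or $o_1\wedge o_2$ holds in some machine. The gadget coins have total probability $O(\kappa K)$. Given the action of any switch other than an output switch, the expected absolute discrepancy is therefore $O(\kappa^2K^2+W)$. For such a switch,

$$|\partial_ig/\kappa-\partial_i\Phi|=O(\kappa K^2+W/\kappa). \tag{2.11}$$

Let $t^*$ be the first time at which one of the following occurs:

1. $t=T$;
2. $\int_0^tW/\kappa=K^{-90}$;
3. both output switches of the active machine have probability at least $1-1/K$.

All statements below concern times up to $t^*$. For switches other than the output switches, (2.11) gives $\int_0^{t^*}|\lambda_i-\beta_i\partial_i\Phi|=O(K^{-40})$. So Lemma 2.3(a)–(c) can be used with $\lambda_i$ replaced by $\beta_i\partial_i\Phi$, which is called the *drive*.

By (2.7), a gadget with region $F$ contributes $w\,\sigma\gamma\Pr\{G\}$ to $\Phi$, up to a constant. In the active machine, $\sigma\gamma=|\gamma|\ge1/K$.

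### Execution of the program

Put $\pi_j=\Pr\{C_j\}$ and $\pi_0=1$. Let $t_j$ be the first time at which the log odds of $c_j$ have risen by 1, with $t_j=\infty$ if this does not happen by $t^*$. Then

$$\pi_j\le3\rho\quad\text{up to time }t_j. \tag{2.12}$$

**Lemma 2.4:** In the idle machine, $\pi_J\le3\rho$ throughout. In the active machine, $\pi_J\ge1/2$ from time $T-1$ on. Also, in the active machine, if $t_{j+1}$ is finite then $t_j<t_{j+1}$ and

$$\int_{t_j}^{t_{j+1}}\pi_j\ge\frac1{4K}. \tag{2.13}$$

*Proof:* The switch $c_j$ affects a clause only when $C_{j-1}$ holds. The gadgets outside the first row of Table 2, including the starting gadgets, have total weight at most $K^{-2}$.

In the idle machine, the drive of $c_1$ is thus at most $-1/K+K^{-2}<0$. The negated form of (2.10) gives $t_1=\infty$.

In the active machine, the drive of $c_j$ lies between $\pi_{j-1}/2K$ and $K\pi_{j-1}$. Suppose $c_1,\dots,c_{j-1}$ have log odds at least $\Lambda-1$ from some time on. Then $\pi_{j-1}\ge1/2$. By (2.10), the same holds for $c_j$ after a further time $8K\Lambda\le K^2$. Since $JK^2\le T-1$, the second claim follows.

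For the log odds of $c_{j+1}$ to rise by 1, the negated form of (2.10) requires $K\int_0^{t_{j+1}}\pi_j>1/2$. By (2.12), the times before $t_j$ contribute at most $3\rho T$ to the integral. This proves the last claim. ∎

**Lemma 2.5:** In the active machine, let $j<J$. From time $t_{j+1}$ on, every cell switch or programming switch written in stage $j$ is in the state prescribed by the program with probability at least $1-3\rho$.

*Proof:* The proof is by induction on $j$. It uses the following consequence of the induction hypothesis. If all switches of $\tilde R$ are written before stage $j$, then from $t_j$ on, $\tilde R$ differs from $R$ with probability at most $K(K^{-3}+3\rho)$. Hence

$$\nu(\tilde R)=\nu(R)+O(K^{-2}). \tag{2.14}$$

*Logic stage.* A switch of the new cell gets the drive $K^{22}|\gamma|\pi_j\Pr\{\varphi\}$ from its own gadget. Its other gadgets belong to later stages. They contribute at most $K^{50}\pi_{j+1}$ times the probability that the other two switches of the cell disagree. By (2.12), this is $O(K^{50}\rho)$ up to $t_{j+1}$. It remains so afterwards, as long as each of the three switches is wrong with probability at most $3\rho$.

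If $\varphi$ should be false, the switch's own drive is $O(K^{22}\rho)$ at all times. This follows from (2.12) before $t_j$, and from the induction hypothesis afterwards. Its log odds then rise by $o(1)$.

If $\varphi$ should be true, its own drive is nonnegative, and by (2.13) its integral up to $t_{j+1}$ exceeds $2\Lambda$. By (2.10), the log odds are at least $\Lambda-o(1)$ from then on.

In both cases, the probability of the wrong state is at most $2\rho$ from $t_{j+1}$ up to the first time that one of the three wrong probabilities reaches $3\rho$. So that time never comes.

*Write stage.* By (2.6), the output of the unit depends on $a$ with probability $K^{-3}$ for $x\in S$, and with probability 1 for $x\notin S$. The factor $S\vee d'$ holds with probabilities 1 and $K^{-3}$ respectively. The product is $K^{-3}$ for every $x$. So the write gadget gives $a$ the drive

$$K^{14}|\gamma|\,\pi_j\Pr\{\text{cell}\},$$

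however the gain of $F$ is divided between $S$ and its complement.

The switch $a$ occurs in at most two other gadgets, each of weight $K^{-28}$. Their drive integrates to $O(K^{-8}T)=o(1)$ in absolute value. The two cases are now as in the logic stage.

*Comparison.* Let the sample, race and read stages be $j$, $j+1$ and $j+2$. Write $u,u'$ also for the probabilities of the two switches. Their drives are

$$K^{-8}\pi_j\alpha+K^{17}|\gamma|\pi_{j+1}(1-u')+O(K^{-8}\pi_{j+2}), \tag{2.15a}$$

$$K^{-8}\pi_j\alpha'+K^{17}|\gamma|\pi_{j+1}(1-u)+O(K^{-8}\pi_{j+2}), \tag{2.15b}$$

where $\alpha=\sigma\nu(\tilde R_i)+\theta_i^-|\gamma|$ and $\alpha'=\theta_i^+|\gamma|$. Both $|\alpha|$ and $|\alpha'|$ are at most $2K$, and

$$\alpha-\alpha'=|\gamma|\big(\nu(\tilde R_i)/\gamma-\theta_i\big).$$

Suppose the answer is "yes"; the other case is symmetric. By (2.4) and (2.14), $\alpha-\alpha'\ge1/2K$ from $t_j$ on.

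The middle terms of (2.15) are nonnegative, and the other terms integrate to $O(K^{-4})$ in absolute value. So $u,u'\ge1/4$ always. Up to $t_{j+1}$ the middle terms are negligible by (2.12), and both probabilities are $1/2+o(1)$. By Lemma 2.3(a) and (2.13), at time $t_{j+1}$ the log odds of $u$ exceed those of $u'$ by at least $K^{-10}/9$. Hence $\Delta=\log u-\log u'$ satisfies

$$\Delta(t_{j+1})\ge\Delta_0:=K^{-10}/20 .$$

Now apply Lemma 2.3(b) to $\Delta$. The two race terms cancel exactly, since each becomes $K^{17}|\gamma|\pi_{j+1}(1-u)(1-u')$. Up to $t_{j+2}$, the read terms are $O(\rho)$. While $\Delta\ge0$, one has $0\le u-u'\le\Delta$, and the remaining integrand is

$$K^{-8}\pi_j\big[(1-u)(\alpha-\alpha')-(u-u')\alpha'\big]\ge-2K^{-7}\Delta .$$

On an interval where $\Delta_0/2\le\Delta\le\Delta_0$, the fall of $\Delta$ is therefore at most $2K^{-4}\Delta_0+O(K^{-40})$. It follows that $\Delta\ge\Delta_0/2$ on $[t_{j+1},t_{j+2}]$. On this interval,

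$$1-u'\ge u-u'\ge\Delta/4\ge K^{-11}.$$

By (2.13), the middle term of (2.15a) integrates to at least $K^4/4$ over the same interval. So (2.10) gives $1-u\le\rho$ from $t_{j+2}$ on. After that time, (2.15b) integrates to $o(1)$ in absolute value. Thus

$$1-u\le\rho,\qquad 1-u'\ge K^{-12}\qquad\text{from }t_{j+2}\text{ on}. \tag{2.16}$$

A switch of the "yes" cell has own drive $K^{22}|\gamma|\pi_{j+2}(1-u')$. By (2.16) and (2.13), its integral up to $t_{j+3}$ exceeds $2\Lambda$. A switch of the "no" cell has own drive $K^{22}|\gamma|\pi_{j+2}(1-u)$, which is always $O(K^{22}\rho)$. The argument for the logic stage completes the proof. ∎

*Comment:* If all the gains met so far have the same sign, a monotone network cannot subtract one from another. The race takes the place of subtraction. It preserves the ratio $u/u'$ while pushing both probabilities up, so only the larger one can approach 1.

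**Lemma 2.6:** $g(p(t^*))\ge\nu(R^*)-O(1/K)$.

*Proof:* In either machine, let $P_1$ be the probability that $o_2=1$, or that $C_J$ holds and the coin of the first starting gadget is 1. Outside this event, $o_1$ does not affect the output. So $|\partial g/\partial p_{o_1}|\le P_1$, and symmetrically for $o_2$.

While $\pi_J$ and both output probabilities are at most $3\rho$, this gives $|\lambda_{o_l}|=O(K^{200}\rho)$, whose integral is $o(1)$. By Lemma 2.3(a), both probabilities stay below $3\rho$. This holds throughout in the idle machine, and up to $t_J$ in the active machine.

Consider the active machine after $t_J$. Given the event defining $P_1$, changing $o_1$ from 0 to 1 changes the output from 0 to $\tilde R^*(x)$, unless some clause already fires with $o_1=0$. The conditional probability of this exception is $O(\kappa K+\rho^2)$. The event is independent of $\tilde R^*$ and of $(x,y)$. Since $\nu(R^*)\ge1/K$, (2.14) gives

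$$\frac{\partial g}{\partial p_{o_1}}\ge\frac{P_1}{2K}\ge\frac1{2K}\max\{p_{o_2},\ \kappa K^{-28}\pi_J\}. \tag{2.17}$$

The same holds with the two switches interchanged.

Before $t^*$, one of the two probabilities is less than $1-1/K$. Adding (2.9) for the two switches gives

$$2+2\xi\ge\frac{K^{100}}{2K^2\kappa}\int_{t_J}^{t^*}p_{o_1}p_{o_2}.$$

Hence $\int_0^{t^*}W/\kappa=O(K^{-98})$, whether or not $t_J$ is finite. So the second stopping condition does not occur.

Suppose $t^*=T$. By Lemma 2.4 and (2.17), $\lambda_{o_l}\ge K^{71}/4$ on $[T-1,T]$. By (2.10), the third condition would then have occurred before $T$, a contradiction.

So the third condition holds at $t^*$. At that time, with probability $1-O(1/K)$, the active main clause equals $R^*$ and no other clause fires. ∎

*Proof of Theorem 2.1:* Apply the construction to the program of Lemma 2.2. Choose $c$ so that $Z$ exceeds the size of the network, $\xi^{-3}$ and $T/\kappa+1$.

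Initially the network outputs 1 with probability $O(\kappa K)$. By Lemma 2.1(b), its expected gain is at least $-\varepsilon$ at all times, for every program. This settles the case $V<\varepsilon$.

Let $V\ge\varepsilon$, and condition on a $\mu$-separated program. If $\nu(R^*)<\varepsilon$, the expected gain is always at least $\nu(R^*)-2\varepsilon$.

Otherwise, Lemmas 2.3 and 2.6 apply. With probability at least $1-\varepsilon$, the gain is at least $\nu(R^*)-O(\varepsilon)$ at some instant $k\le Z/b$. The movement of the coins and the rounding of $t^*$ to a step are negligible here. Apply optional stopping, at the first such instant or at $\lfloor Z/b\rfloor$ if there is none, to the submartingale of Lemma 2.1(b). The expected gain is then at least $\nu(R^*)-O(\varepsilon)$ for all $k\ge Z/b$.

Averaging over the program and using Lemma 2.2 gives expected gain $V-O(\varepsilon)$. This proves (a).

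Both constant classifiers have positive initial probability, so $f(p(0))>0$. Part (b) follows from Lemma 2.1(c) and bounded convergence. Part (c) follows as (a) does, since the solution of the ODE is regular and $f$ is nondecreasing along it. ∎

*Comment:* For a given $b$, zero initial probabilities can be avoided in (a) and (b). Mix each initial vector with the uniform one, with weight $\varepsilon b/Z^2$. Along a common history, (2.1) does not increase the difference between two probability vectors. The law of the first $\lceil Z/b\rceil+1$ steps therefore changes by $O(\varepsilon)$ in total variation, and Lemma 2.1 covers all later steps.

A *reinforcement scheme over $H$* is any randomized procedure that repeatedly tries an $H$-region on a fresh pattern, observes only the reward, and finally outputs an $H$-region. It may be centralized and may remember its whole history.

**Corollary 2.1:** Let a reinforcement scheme over $H$ have running time and description length, including $H$, at most $s$. Then Theorem 2.1 holds with $e_A(D)$ replaced by the expected error of the scheme.

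*Proof:* By (1.3), queries of tolerance $\varepsilon/2s$ give the reward probability of each tried region to within $\varepsilon/s$. Generate each reward from this estimate, truncated to $[0,1]$. The simulated and true runs can be coupled to agree with probability at least $1-\varepsilon$. Apply Theorem 2.1 to the simulation and rescale $\varepsilon$. ∎

*Comment:* This simulation of one bit observations is standard [3]. Conversely, the network of Theorem 2.1 is itself a reinforcement scheme over $H$. So three models have the same power up to polynomial factors: three layer $L_{RI}$ networks whose first layer units compute members of $H$ or constants, reinforcement schemes over $H$, and query algorithms over $H$.

## 3. EXAMPLES

Two examples are given in this section. The first applies Theorem 2.1, and the second shows its limit.

A *decision list* over $H$ applies tests from $H$ in order and assigns the class attached to the first test that holds. It ends with the trivial test $X$. Boxes and polyhedra with faces in $H$ are special cases when $H$ is closed under complements. The problem simulated in [14] is a decision list with three tests and label noise 0.2.

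**Corollary 3.1:** Let the patterns have a known, efficiently samplable distribution, under which the complement of each member of $H$ agrees w.p.1 with a member of $H$. Let the classes be given by an unknown decision list over $H$, flipped independently with a known probability $\eta<1/2$. Then one randomly initialized three layer network reaches expected error $\eta+\varepsilon$ for every such list. Its size and number of steps are polynomial in the length of $H$, the cost of sampling, $1/\varepsilon$ and $1/(1-2\eta)$.

*Proof:* The greedy method of [12] is used in query form [8]. Let $U$ be the set where all tests used so far fail. For an unused test $S$, including the trivial one, the smaller noise-free class in $U\cap S$ has probability

$$\tfrac12\Big(\Pr\{U\cap S\}-\frac{|\nu(U\cap S)|}{1-2\eta}\Big). \tag{3.1}$$

This is zero for the first unused test of the target list. Estimate $\Pr\{U\cap S\}$ by sampling and $\nu(U\cap S)/(1-2\eta)$ by a query, each to within $\delta$. Choose the test with the least estimate of (3.1), and label $U\cap S$ by the sign of its estimated gain. Stop when the trivial test is chosen.

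Each round mislabels a set of probability at most $3\delta$, and there are at most $|H|+1$ rounds. The queries and the output are $H$-regions up to null sets. Take $\delta$ to be a small multiple of $\varepsilon/(|H|+1)$, make the sampling failure probability a small multiple of $\varepsilon$, and apply Theorem 2.1. ∎

*Comment:* Some restriction on the pattern distribution is needed. Feldman [7] proved that conjunctions cannot be learned under all distributions with polynomially many correlational queries of inverse polynomial tolerance. By the simulation in Corollary 2.1, this also rules out the network.

One may ask whether $H$ in Theorem 2.1 can be replaced, at polynomial cost, by the exponentially large set of half-spaces with weights in $\{-1,0,1\}$. The next example, which has an exponentially small margin, shows that it cannot.

For $n\ge2$ and $v\in\{-1,1\}^n$, define $D_v$ on patterns $(1,x',x'',1)$, with $x',x''\in[-1,1]^n$, as an equal mixture of two parts.

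1. $x'$ is the $j$th unit vector with $j$ uniform, $x''=0$, and $y=1$ iff $v_j=1$.
2. $x'=0$, $y$ is a fair bit, and $x''=\zeta+(2y-1)2^{-n}v$. Here $\zeta$ is independent of $y$ and uniform in the ball of radius $1/2$ in $v^\perp$.

The half-space $v\cdot(x'+x'')\ge0$ makes no errors. The gain of $\{x'_j\ge1/2\}$ is $v_j/2n$. So $n$ queries of tolerance $1/4n$ find a perfect classifier.

**Theorem 3.1:** Consider any three layer $L_{RI}$ network with at most $M$ first layer units. Let the network, its action sets, its initial probabilities and its learning parameters be chosen, possibly at random, independently of $v$. Averaged over $v$, its expected error on $D_v$ at instant $k$ is at least

$$\tfrac14-12\,M(k+1)^2n^{3/2}\,2^{-n}. \tag{3.2}$$

*Proof:* Let $v$ be uniform. Define a second process, in which the reward on part 2 is a fair coin. In this process the reward never depends on the actions of the LA that weight $x''$.

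These actions can therefore be generated in advance, independently of $v$. First generate the successive rewarded actions and the states they produce. Then, for every such state and every instant, draw an independent action to be used if that instant is not rewarded. Up to instant $k$, the $x''$-weight vector of each unit thus lies in a list of at most $2(k+1)^2$ vectors that is independent of $v$.

Call $w$ *aligned* with $v$ if its projection $w_\perp$ on $v^\perp$ satisfies $|w_\perp|<|w|/(2\sqrt n)$. Then $w/|w|$ is at distance less than $1/\sqrt n$ from one of $\pm v/\sqrt n$. Distinct points $v/\sqrt n$ are at least $2/\sqrt n$ apart, so $w$ is aligned with at most two vectors $v$. The probability that some listed vector is aligned is at most $4M(k+1)^22^{-n}$.

Let $w\ne0$ be not aligned. The density of $w\cdot\zeta$ is at most $2\sqrt n/|w_\perp|\le4n/|w|$. The two values $w\cdot(\zeta\pm2^{-n}v)$ differ by at most $2^{1-n}\sqrt n\,|w|$. Whatever its threshold, the unit distinguishes these two points with probability at most $8n^{3/2}2^{-n}$. If $w=0$, it never does.

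When no unit distinguishes the two points, the network gives the same output for both classes. So, if no weight vector is aligned, the true reward probability on part 2 is within $8Mn^{3/2}2^{-n}$ of $1/2$.

The two processes can hence be coupled to agree through instant $k$, except with probability at most

$$4M(k+1)^22^{-n}+8M(k+1)n^{3/2}2^{-n}.$$

In the second process, $r(k)=0$ with probability at least $1/4$. This gives (3.2). ∎

*Comment:* This bound is not caused by a lack of information, since polynomially many reward bits determine $v$ with high probability. The $L_{RI}$ rule cannot transfer that information to the weights that need it.

## 4. CONCLUSIONS

Over a fixed list of half-spaces, the three layer network with the $L_{RI}$ rule is as powerful, up to polynomial factors, as any method of learning from the reward bit. The initial bias need not point towards the optimal actions. It can encode a learning algorithm instead, and the same random initialization then serves for all distributions. For unrestricted hyperplanes, the corresponding statement is false.

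The result concerns what is possible in principle. The exponents are far too large for practical use, the initial probabilities are far from uniform, and five learning parameters are used. Whether one common learning parameter suffices is not settled here.

## 5. REFERENCES

1. E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro: On the power of differentiable learning versus PAC and SQ learning, NeurIPS, 2021, arXiv:2108.04190.
2. E. Abbe and C. Sandon: On the universality of deep learning, NeurIPS, 2020.
3. S. Ben-David and E. Dichterman: Learning with restricted focus of attention, Journal of Computer and System Sciences 56, 1998.
4. N.H. Bshouty and V. Feldman: On using extended statistical queries to avoid membership queries, Journal of Machine Learning Research 2, 2002, pp. 359-395.
5. V. Chatziafratis, T. Roughgarden and J.R. Wang: On the computational power of online gradient descent, COLT, 2019.
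6. V. Feldman: Evolvability from learning algorithms, STOC, 2008.
7. V. Feldman: Distribution-independent evolvability of linear threshold functions, COLT, 2011, arXiv:1103.4904.
8. M. Kearns: Efficient noise-tolerant learning from statistical queries, Journal of the ACM 45, 1998, pp. 983-1006.
9. A. Livnat, C. Papadimitriou, A. Rubinstein, G. Valiant and A. Wan: Satisfiability and evolution, FOCS, 2014, arXiv:1312.1983.
10. K.S. Narendra and R.M. Wheeler: An N-player sequential stochastic game with identical payoffs, IEEE Transactions on Systems, Man, and Cybernetics 13, 1983.
11. I. Panageas and G. Piliouras: Average case performance of replicator dynamics in potential games via computing regions of attraction, ACM EC, 2016, arXiv:1403.3885.
12. R.L. Rivest: Learning decision lists, Machine Learning 2, 1987.
13. P.S. Sastry, V.V. Phansalkar and M.A.L. Thathachar: Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information, IEEE Transactions on Systems, Man, and Cybernetics 24, 1994.
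14. M.A.L. Thathachar and V.V. Phansalkar: A feedforward network of learning automata for pattern classification, IEEE International Joint Conference on Neural Networks, 1991.
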